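# Dimension-Free Diffusion Quasi-Monte Carlo at a Fixed Noise Floor: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized quasi-Monte Carlo (RQMC) points pushed through a probability flow ODE can reach root-mean-square error $O(N^{-1+\varepsilon})$, but the known constants depend on the dimension and on the number of steps. We determine when this dependence can be removed for arbitrary data of prescribed smoothness. The data law is any probability measure on an ellipsoid with semi-axes $b_1\ge b_2\ge\cdots$, and the sampler uses exact scores and stops at a fixed noise level.

If $\sqrt j\,b_j\to0$, a randomly generated digital net integrates analytic functions of the sampler's output with error $O(N^{-1+\varepsilon})$, uniformly in the dimension, the time grid and the data law. If $\sqrt j\,b_j$ is unbounded, no equal-weight rule with Gaussian points, chosen independently of the data law, uniformly improves on the Monte Carlo exponent $1/2$. In the remaining case the best exponent exceeds $1/2$, but tends to $1/2$ as the noise level decreases. For fields bounded in $H^s$ on a $q$-dimensional torus, the threshold is $s=q/2$.

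At a fixed noise level we also obtain the rate $N^{-1+\varepsilon}$ for bounded and log-concave perturbations of every trace-class Gaussian measure. For ellipsoids with $\sum b_j^2<\infty$ we obtain it for an unbiased importance sampling estimator.

## 1 Introduction

A diffusion model for a random field is often used as an integrator. It supplies a map $\tau$ from Gaussian noise to samples, and one estimates
$$
\mathbb E f(\tau(Z)),\quad Z\sim\mathcal N(0,I_d),\qquad\text{by}\qquad \frac1N\sum_{i=1}^N f(\tau(z_i)).
$$
Independent points give root-mean-square error (RMSE) of order $N^{-1/2}$ at every resolution $d$. For a faster rate to matter on finely resolved fields, its constant must remain bounded as $d$ grows.

Chen and Yu (2026) proposed taking the $z_i$ from a scrambled net. Building on Zeng and Chen (2026) and on the boundary growth theory of Owen (2006), they derive the rate $N^{-1+\varepsilon}$ for a vector field with $d+1$ bounded derivatives. Liu (2024) treats other learned transports. These analyses fix the dimension, and Chen and Yu list the dependence on dimension and step count as open. Their 40,960-dimensional experiment shows why it matters: two diagnostics improve by a constant factor, and a third does not improve.

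Dimension-free rates are well understood for parametric PDEs. The method of Kuo, Schwab and Sloan (2012) starts from bounds of the form $|\partial^u g|\le |u|!\prod_{j\in u}b_j$ and gives $N^{-1+\varepsilon}$ when $\sum b_j^{2/3}<\infty$. Zech and Marzouk (2022) obtain dimension-free approximation rates for triangular transports between analytic densities. A data law, however, may have no density.

Diffusion models have been formulated in function space (Lim et al. 2023; Pidstrigach et al. 2024). For smoothed compactly supported laws, the flow has dimension-free Lipschitz bounds (Mikulincer and Shenfeld 2023) and dimension-free solvers (Gatmiry, Chen and Salim 2026). These results do not give a quadrature rate beyond $N^{-1/2}$.

We ask *how smooth the data must be, if nothing else is known about their law, for the RQMC rate to survive in unbounded dimension.* We describe smoothness by an ellipsoid with semi-axes $b_j$, use exact scores, and stop at a fixed noise level $\sigma$. For analytic integrands, the answer is decided by
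$$
L=\limsup_{j\to\infty}\sqrt j\,b_j .
$$

| Ellipsoid | Ball of $H^s(\mathbb T^q)$ | Best RMSE exponent, uniformly in $d$ and the data law |
|---|---|---|
| $L=0$ | $s>q/2$ | at least $1-\varepsilon$, for every $\varepsilon>0$ |
| $0<L<\infty$ | $s=q/2$ | above $\frac12$, and at most $\frac12+O(\sigma/L)$ for small $\sigma$ |
| $L=\infty$ | $s<q/2$ | exactly $\frac12$ |

The competitors are all equal-weight rules with standard Gaussian points that do not depend on the data law.

**Contributions.** We first treat a general class of integrands and then show that diffusion samplers produce integrands in that class.

1. We give a sum-of-squares derivative condition under which a randomly generated digital net has a dimension-free rate (Theorem 4.4). The net uses the order of the coordinates, but not the values $b_j$.
2. We prove the condition for the exact denoiser of every law on the ellipsoid, and propagate it through any number of Euler steps at a fixed noise floor (Theorem 5.5). The same theorem covers perturbed trace-class Gaussian measures, with no further eigenvalue decay.
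3. For ellipsoids with $\sum b_j^2<\infty$, we prove the same rate for an unbiased importance sampling estimator (Theorem 5.7).
4. We prove the negative entries of the table, using only two-point data laws (Theorems 6.1 and 6.3). We also show that independent scrambling of pixel coordinates can lose the entire gain, even for constant fields.

Two ingredients come from earlier work. Drawing a rule at random among the good ones follows Kritzer et al. (2019) and Dick, Goda and Suzuki (2022); see Pan (2025) for dimension-free rates of random nets. Weighted sums of squared derivatives were used for lognormal PDEs by Bachmayr et al. (2017).

**Organization.** Section 2 fixes notation, and Section 3 defines the estimator. Section 4 contains the general convergence theory, which Section 5 applies to diffusion transports. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Background

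### 2.1 Gaussian rules and Walsh functions

Let $\gamma$ be the standard Gaussian measure, and also its density. A *Gaussian rule* consists of random points $z_1,\dots,z_N\in\mathbb R^d$, each with law $\gamma$ and with arbitrary dependence. For $g$ with values in a Euclidean space $H$, its RMSE is
$$
e_N(g)=\Big(\mathbb E\Big|\frac1N\sum_{i=1}^N g(z_i)-\int g\,d\gamma\Big|^2\Big)^{1/2}.
$$
No constant below depends on $d$ or on $\dim H$.

We identify $\mathbb R^d$ with $(0,1)^d$ through the componentwise normal CDF $\Phi$. A Walsh index $\kappa=(\kappa_1,\dots,\kappa_d)$ specifies a finite set of binary digit positions in each coordinate. The function $\mathrm{wal}_\kappa$ is $-1$ raised to the sum of those digits. These functions form an orthonormal basis of $L^2$, and they are characters for digitwise addition modulo two, written $\oplus$. We denote the coefficients of $g$ by $\hat g_\kappa$.

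The *level* of $\kappa$ is $\ell=(\max\kappa_j)_{j\le d}$, where $\max\emptyset=0$. Put
$$
u(\ell)=\{j:\ell_j>0\},\qquad |\ell_v|=\sum_{j\in v}\ell_j,\qquad |\ell|=\sum_j\ell_j .
$$
At most $2^{|\ell|}$ indices have level $\ell$.

In one variable, let $E_l$ average over each of the $2^l$ intervals of equal Gaussian mass. Set $\Delta_0=E_0$ and $\Delta_l=E_l-E_{l-1}$. Then
$$
\sigma_\ell^2:=\sum_{\kappa\text{ of level }\ell}|\hat g_\kappa|^2=\|(\Delta_{\ell_1}\otimes\cdots\otimes\Delta_{\ell_d})g\|_{L^2(\gamma)}^2 .
$$

### 2.2 The probability flow ODE

Let $X$ have the data law $\mu$, and let $Z\sim\gamma$ be independent of $X$. We use the reciprocal of the noise level as time $t$, and divide the state by the noise level. The denoiser and the probability flow ODE are then
$$
D_t(\zeta)=\frac{\int x\,e^{t\langle\zeta,x\rangle-t^2|x|^2/2}\,\mu(dx)}{\int e^{t\langle\zeta,x\rangle-t^2|x|^2/2}\,\mu(dx)},\qquad \frac{d\zeta}{dt}=D_t(\zeta),\qquad \zeta(0)=z .
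$$
If $z\sim\gamma$, then $\zeta(t)$ has the law of $tX+Z$. We stop at $T=1/\sigma$, where $\sigma>0$ is the *noise floor*.

### 2.3 Data of prescribed smoothness

Fix $1\ge b_1\ge b_2\ge\cdots>0$. The bound $b_1\le1$ is a choice of units. In dimension $d$, set
$$
B=\operatorname{diag}(b_1,\dots,b_d),\qquad \mathcal E=\{B\xi:|\xi|\le1\},\qquad b_u=\prod_{j\in u}b_j .
$$

For example, represent a field on the torus $\mathbb T^q$ by its first $d$ real Fourier coefficients, ordered by frequency. The unit ball of $H^s$ is then such an ellipsoid, with $b_j\asymp j^{-s/q}$. In this example $\sigma$ is the noise per orthonormal Fourier mode, not per pixel.

## 3 Diffusion transport with a randomized net

### 3.1 Discretized transport

On a grid $0=t_0<\cdots<t_K=T$ with steps $h_k=t_{k+1}-t_k$, Euler's method is the DDIM sampler (Song, Meng and Ermon 2021):
$$
\zeta^0=z,\qquad \zeta^{k+1}=\zeta^k+h_kD_{t_k}(\zeta^k),\qquad \tau(z)=D_T(\zeta^K). \tag{1}
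$$
For the *exact flow*, $\zeta^K$ is replaced by $\zeta(T)$.

### 3.2 The net

Fix $\varepsilon\in(0,\frac12)$, and put $p=1+\varepsilon$ and $\theta=1/p$. For a finite set $u$ of positive integers, let
$$
\beta_u=\frac{|u|!}{\prod_{j\in u}j}\le1 .
$$

**Lemma 3.1.** For $r>1$, we have $\sum_{|u|=n}\beta_u^r\le e^{c_rn}$, where $c_r=\int_0^\infty\log(1+y^{-r})\,dy<\infty$.

*Proof.* Since $n!\le n^n$, the sum is at most $\prod_{j\ge1}(1+(n/j)^r)$. The logarithm of this product is at most $\int_0^\infty\log(1+(n/y)^r)\,dy=c_rn$. ∎

Define $\Lambda>1$ by $\Lambda^p=2e^{c_p}/(2^{p-1}-1)$. To a nonzero index $\kappa$ of level $\ell$, assign the cost
$$
R(\kappa)=R(\ell)=\Lambda^{|u(\ell)|}\,2^{|\ell|}/\beta_{u(\ell)} .
$$
By Lemma 3.1,
$$
\sum_{\kappa\ne0}R(\kappa)^{-p}\le\sum_{n\ge1}\Big(\Lambda^{-p}e^{c_p}\sum_{l\ge1}2^{(1-p)l}\Big)^n=1. \tag{2}
$$

**Algorithm 1** (with $N=2^m$).

1. Draw independent uniform vectors $\mathbf v_1,\dots,\mathbf v_m\in(0,1)^d$. Call $\kappa\neq0$ *aliased* if $\mathrm{wal}_\kappa(\mathbf v_a)=1$ for all $a$. Redraw until no index with $R(\kappa)^p\le N/2$ is aliased.
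2. Draw an independent uniform $\mathbf v_0$. Form the $N$ points $\Phi^{-1}\big(\mathbf v_0\oplus\bigoplus_{a\in I}\mathbf v_a\big)$, for $I\subseteq\{1,\dots,m\}$.
3. Run the sampler from these points and average the integrand.

The first two steps make no use of the denoiser. If the network works in pixel coordinates, one applies the orthogonal change of basis to the points, which preserves their Gaussian law.

**Lemma 3.2.** Step 1 accepts with probability at least $1/2$. The points form a Gaussian rule, and for every $g\in L^2(\gamma)$,
$$
e_N(g)^2\le\frac2N\sum_{\kappa\ne0:\ R(\kappa)^p>N/2}|\hat g_\kappa|^2 . \tag{3}
$$

*Proof.* Before conditioning, each nonzero index is aliased with probability $1/N$. By (2), at most $N/2$ indices are tested. This gives the acceptance probability. It also shows that, after conditioning, each untested index is aliased with probability at most $2/N$.

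The shift $\mathbf v_0$ makes every point uniform on the cube. For $\kappa\ne0$, the average of $\mathrm{wal}_\kappa$ over the net is $\mathrm{wal}_\kappa(\mathbf v_0)$ if $\kappa$ is aliased, and zero otherwise. Parseval's identity in $\mathbf v_0$ gives (3). ∎

In particular, the variance is never more than twice that of Monte Carlo.

## 4 Convergence analysis for general integrands

### 4.1 Assumptions

For smooth $G$, write $G_n(w)=\nabla^nG(w)/n!$ for its $n$th Taylor tensor. Its Hilbert–Schmidt norm $\|G_n\|_{\rm HS}$ is the square root of the sum of its squared entries.

**Assumption 4.1 (Regularity).** The integrand is $g(z)=G(Bz)$, where $G$ is smooth and
$$
\|G_n(w)\|_{\rm HS}\le A^ne^{c|w|}\qquad(n\ge1,\ w\in\mathbb R^d).
$$
Either $c=0$ or $\sum_jb_j^2<\infty$. When $c=0$, we call $g$ *$A$-regular*.

The assumption bounds all derivatives of a given order jointly. In this section, $C$ denotes constants depending only on $A,c,\varepsilon$ and the sequence $b$.

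### 4.2 Decay of the Walsh coefficients

For a function $\phi$ of one variable, define the seminorm
$$
\|\phi\|_\theta^2=\sum_{l\ge1}2^{\theta l}\|\Delta_l\phi\|_{L^2(\gamma)}^2 .
$$

**Lemma 4.2.** There is a centered Gaussian measure $\tilde\gamma$ on $\mathbb R$, depending only on $\theta$, such that
$$
\|\phi\|_\theta^2\le C\int|\phi'|^2\,d\gamma+C\int|\phi''|^2\,d\tilde\gamma
$$
for every $C^2$ Hilbert-valued $\phi$ whose derivatives grow at most exponentially.

*Proof.* At level $l\ge1$, the Gaussian conditioned on either unbounded interval has variance at most one. The bounded intervals have total length at most $2\sqrt{2l}$. Every 1-Lipschitz $\psi$ therefore satisfies
$$
\|\Delta_{l+1}\psi\|^2\le\|\psi-E_l\psi\|^2\le(2+8l)2^{-l},
$$
and this also holds for $l=0$. In particular, the identity function has finite seminorm.

Put $\psi_y(z)=(z-y)_+$ for $y\ge0$ and $\psi_y(z)=(y-z)_+$ for $y<0$. These functions are 1-Lipschitz, and $\|\Delta_l\psi_y\|^2\le\|\psi_y\|^2\le e^{-y^2/2}$. Take the geometric mean of the two bounds, with weight $(1+\theta)/2$ on the first. Summing over $l$ gives $\|\psi_y\|_\theta\le Ce^{-c'y^2}$, where $c'=(1-\theta)/8$.

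Taylor's formula gives
$$
\phi(z)=\phi(0)+z\phi'(0)+\int\psi_y(z)\phi''(y)\,dy,\qquad \Big|\phi'(0)-\int\phi'\,d\gamma\Big|\le\int e^{-y^2/2}|\phi''(y)|\,dy .
$$
Hence $\|\phi\|_\theta\le C\int|\phi'|\,d\gamma+C\int e^{-c'y^2}|\phi''(y)|\,dy$. Apply Jensen's inequality with $\tilde\gamma(dy)\propto e^{-c'y^2}dy$. ∎

Set
$$
Q_u=\sum_{\ell:\ u(\ell)\supseteq u}2^{\theta|\ell_u|}\sigma_\ell^2,\qquad \delta_n=\sup_{u\subset\mathbb N,\ |u|=n}\ \prod_{j\in u}jb_j^2 .
$$
If $L<\infty$, then $\delta_n\le C^n$. If $L=0$, then $\delta_n^{1/n}\to0$.

**Proposition 4.3.** Under Assumption 4.1, if $L<\infty$, then for all $n\ge1$,
$$
\sum_{|u|=n}\beta_u^{-\theta}Q_u\le C^n\delta_n .
$$

*Proof.* Write $\partial^u=\prod_{j\in u}\partial_j$. Let $\mathbb E_v$ integrate the coordinates in $v$ against $\tilde\gamma$ and all others against $\gamma$. Applying Lemma 4.2 successively in each coordinate of $u$ gives
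$$
Q_u\le C^n\sum_{v\subseteq u}b_u^2b_v^2\;\mathbb E_v\big|(\partial^u\partial^vG)(Bz)\big|^2. \tag{4}
$$
The measure in $\mathbb E_v$ does not depend on $u$, so we may sum over $u$ inside the integral.

Fix $v$ with $|v|=r\le n$. The derivative $\partial^u\partial^vG$ occurs $(n+r)!/2^r$ times in the tensor $\nabla^{n+r}G$. Moreover $\mathbb E_ve^{2c|Bz|}\le C$. This is trivial if $c=0$, and otherwise holds because $Bz$ is a centered Gaussian vector whose covariance has bounded trace. Therefore
$$
\sum_{u\supseteq v,\ |u|=n}\mathbb E_v\big|(\partial^u\partial^vG)(Bz)\big|^2\le C\,2^r(n+r)!\,A^{2(n+r)}\le C^n\,n!\,r! . \tag{5}
$$

Next, $n!\,b_u^2\le\delta_n\beta_u$ and $r!\,b_v^2\le C^n\beta_v$. Also $\beta_u=\binom nr\beta_v\beta_{u\setminus v}\le2^n\beta_v$. Thus
$$
\beta_u^{-\theta}\,b_u^2b_v^2\,n!\,r!\le C^n\delta_n\,\beta_v^{2-\theta}.
$$
Together with (4) and (5), this bounds the required sum by $C^n\delta_n\sum_{|v|\le n}\beta_v^{2-\theta}$. Since $2-\theta>1$, Lemma 3.1 finishes the proof. ∎

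### 4.3 General convergence theorem

**Theorem 4.4.** Let $g$ satisfy Assumption 4.1, and use the points of Algorithm 1.

(i) If $L=0$, then $e_N(g)\le CN^{-1+\varepsilon}$.

(ii) If $L<\infty$, then $e_N(g)\le CN^{-1/2-\alpha}$, where $\alpha>0$ depends only on $A,c,\varepsilon,b$.

*Proof.* (i) By Proposition 4.3,
$$
\sum_{\ell\ne0}R(\ell)^\theta\sigma_\ell^2\le\sum_{n\ge1}(C\Lambda^\theta)^n\delta_n<\infty .
$$
Hence (3) gives $e_N(g)^2\le CN^{-1-\theta/p}$. Finally, $\theta/p=(1+\varepsilon)^{-2}\ge1-2\varepsilon$.

(ii) Put $Y(\ell,v)=\lambda^{|v|}2^{|\ell_v|}/\beta_v$. For a sufficiently small constant $\lambda\in(0,1)$, Proposition 4.3 gives
$$
\sum_{\ell\ne0}\sigma_\ell^2\sum_{v\subseteq u(\ell)}Y(\ell,v)^\theta\le C. \tag{6}
$$
Here the terms with $v=\emptyset$ sum to at most $\sum_jQ_{\{j\}}\le C$.

Fix $\ell\neq0$, and let $n=|u(\ell)|$. Form $v$ by keeping each element of $u(\ell)$ independently with probability $\eta=\lambda/(e\Lambda)$. Size-biasing the binomial law and applying Jensen's inequality, we get
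$$
\mathbb E\log|v|!\le\mathbb E\,|v|\log|v|\le\eta n\log(1+\eta n)\le\eta\log n!+\eta n\log(e\eta)+1 .
$$
It follows that $\mathbb E\log Y(\ell,v)\ge\eta\log R(\ell)-1$. Thus some $v$ has $Y(\ell,v)\ge R(\ell)^\eta/e$.

By (6), $\sum_{\ell\ne0}R(\ell)^{\eta\theta}\sigma_\ell^2\le C$. Now (3) gives the claim with $\alpha=\eta\theta/(2p)$. ∎

## 5 Regularity verification for the diffusion transport

### 5.1 Auxiliary bounds for compositions

We use two further tensor norms:

- $\|F_n\|_{\rm op}$ is the norm of $F_n$ as a linear map on the Euclidean space $(\mathbb R^d)^{\otimes n}$.
- $\|F_n\|_{\rm ml}$ is the supremum of $|F_n[x_1,\dots,x_n]|$ over unit vectors.

They satisfy $\|\cdot\|_{\rm ml}\le\|\cdot\|_{\rm op}\le\|\cdot\|_{\rm HS}$. For each of the three norms, define the majorant
$$
[F]_*(w,r)=\sum_{n\ge1}\|F_n(w)\|_*\,r^n .
$$

**Lemma 5.1.** For smooth $F$ and $G$,
$$
[F\circ G]_{\rm HS}(w,r)\le[F]_{\rm HS}\big(G(w),[G]_{\rm op}(w,r)\big), \tag{7}
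$$
$$
[F\circ G]_{\rm HS}(w,r)\le[F]_{\rm ml}\big(G(w),[G]_{\rm HS}(w,r)\big). \tag{8}
$$
The quantity $|F|+[F]_{\rm HS}$ is submultiplicative when one of the two factors is scalar.

*Proof.* The tensor $(F\circ G)_n$ is the symmetrization of
$$
\sum_k\ \sum_{n_1+\cdots+n_k=n}F_k\circ(G_{n_1}\otimes\cdots\otimes G_{n_k}).
$$
Symmetrization does not increase the Hilbert–Schmidt norm.

Each term has Hilbert–Schmidt norm at most $\|F_k\|_{\rm HS}\prod_i\|G_{n_i}\|_{\rm op}$, which gives (7). Evaluating a term on basis vectors and summing squares bounds it instead by $\|F_k\|_{\rm ml}\prod_i\|G_{n_i}\|_{\rm HS}$, which gives (8). The last assertion holds because Hilbert–Schmidt norms multiply under tensor products. ∎

### 5.2 Regularity of the denoiser

**Proposition 5.2.** Let $0\le t\le T$.

(a) Let $\mu$ be supported in $\mathcal E$, and let $h:\mathcal E\to H$ be measurable with $|h|\le1$. Then $\zeta\mapsto\mathbb E[h(X)\mid tX+Z=\zeta]$ is $9T$-regular. In particular, so are $D_t$ and $B^{-1}D_t$.

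(b) Let $\sum b_j^2<\infty$ and $\mu\propto e^{-V-U}\mathcal N(0,B^2)$, where $V:\mathbb R^d\to\mathbb R$ is convex and $U$ is measurable with $0\le U\le M$. Then $D_t$ is $A$-regular with $A=Te^M\max(1,\|b\|_2)$.

*Proof.* Write $X=B\xi$ and $w=B\zeta$. The posterior law $\nu$ of $\xi$ depends on $\zeta$ only through $w$. Replacing $w$ by $w+y$ tilts $\nu$ by $e^{t\langle y,\xi\rangle}$.

(a) The function to expand in $y$ is
$$
\mathbb E_\nu\big[h\,e^{t\langle y,\xi\rangle}\big]\big/\mathbb E_\nu e^{t\langle y,\xi\rangle}.
$$
Since $\|\xi^{\otimes n}\|_{\rm HS}\le1$, the $n$th Taylor tensors of the numerator and the denominator have Hilbert–Schmidt norm at most $T^n/n!$. The denominator has constant term one.

Expand its reciprocal as a geometric series. The majorant of the quotient is then at most $e^{Tr}/(2-e^{Tr})$, which is less than $3$ at $r=1/(3T)$. The $n$th tensor therefore has norm at most $3(3T)^n\le(9T)^n$.

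(b) The measure $\nu$ is a bounded perturbation of a 1-strongly log-concave measure. By the Bakry–Émery and Holley–Stroock criteria (Bakry, Gentil and Ledoux 2014),
$$
\operatorname{Var}_\nu\phi\le e^M\,\mathbb E_\nu|\nabla\phi|^2 .
$$
We use the known device of iterating this inequality along Appell polynomials. Define symmetric tensors $a_n(\xi)$ by
$$
\frac{e^{\langle y,\xi\rangle}}{\mathbb E_\nu e^{\langle y,\xi\rangle}}=\sum_{n\ge0}\langle a_n(\xi),y^{\otimes n}\rangle .
$$
For $n\ge1$ we have $\mathbb E_\nu a_n=0$. For a symmetric tensor $S$, we also have $\partial_{\xi_j}\langle a_n,S\rangle=\langle a_{n-1},S(e_j,\cdot)\rangle$. Induction gives $\mathbb E_\nu\langle a_n,S\rangle^2\le e^{Mn}\|S\|_{\rm HS}^2$.

The $n$th Taylor tensor of the $j$th component of the denoiser is $t^nb_j\operatorname{Cov}_\nu(\xi_j,a_n)$. By Cauchy–Schwarz and duality, its Hilbert–Schmidt norm is at most $T^nb_je^{M(n+1)/2}$. Sum the squares over $j$. ∎

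### 5.3 Regularity of the flow

**Proposition 5.3.** Suppose that the maps $D_{t_k}$ in (1), exact or learned, and an observable $\varphi$ are all $A$-regular. Then $z\mapsto\varphi(\zeta^K)$ is $2Ae^{2AT}$-regular, for every grid.

*Proof.* Write $D_{t_k}(\zeta)=M^k(B\zeta)$. For $r\le1/(2A)$, we have $[M^k]_{\rm HS}(\cdot,r)\le2Ar$. The same bound holds for $\varphi\circ B^{-1}$.

Regard $w^k=B\zeta^k$ as a function of $w=Bz$. Then
$$
w^{k+1}=w^k+h_kB\,M^k(w^k),\qquad [w^0]_{\rm op}(w,r)=r .
$$
Put $r_0=e^{-2AT}/(2A)$. By (7), $\|B\|\le1$ and induction,
$$
[w^k]_{\rm op}(w,r)\le r\prod_{i<k}(1+2Ah_i)\le re^{2At_k}\qquad(r\le r_0). \tag{9}
$$
One more application of (7) shows that the Hilbert–Schmidt majorant of $\varphi(B^{-1}w^K)$ at $r_0$ is at most one. Its $n$th tensor thus has norm at most $r_0^{-n}$. ∎

### 5.4 The dimension-free rate

**Assumption 5.4 (Data and integrand).** One of the following holds.

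(a) The law $\mu$ is supported in $\mathcal E$. The map $F=f\circ B$ is smooth near the closed unit ball, and on that ball $\|F_n\|_{\rm ml}\le A^n$ for all $n\ge1$.

(b) The law $\mu$ is as in Proposition 5.2(b), and $\|f_n\|_{\rm ml}\le A^n$ on $\mathbb R^d$ for all $n\ge1$.

Both cases include $f(x)=x$, which gives the whole ensemble mean field. Case (a) also includes $|x|^2$. On an $H^s$ ball with $s>q/2$, it includes statistics of point values such as $\tanh x(y)$.

The class of laws in (a) is closed under conditioning. Our constants therefore do not deteriorate as observations become more informative.

**Theorem 5.5 (Dimension-free RMSE).** Under Assumption 5.4, let $\tau$ use the exact denoiser, with any grid on $[0,T]$ or with the exact flow. Then Algorithm 1 satisfies
$$
e_N(f\circ\tau)\le CN^{-1+\varepsilon}\quad\text{if }L=0,\qquad\quad e_N(f\circ\tau)\le CN^{-1/2-\alpha}\quad\text{if }L<\infty .
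$$
The constants $C$ and $\alpha>0$ depend only on $b,T,A,\varepsilon$, and on $M$ in case (b). In case (b), $L=0$ holds automatically.

*Proof.* In case (a), write $f\circ D_T=F\circ(B^{-1}D_T)$. In either case, Proposition 5.2 and (8) show that $\varphi=f\circ D_T$ is regular, with a constant depending only on the stated parameters. Proposition 5.3 and Theorem 4.4 then give the bounds on every grid.

Now fix $d$ and let the mesh tend to zero. The Euler integrands converge pointwise to the integrand of the exact flow, and they are uniformly Lipschitz by Proposition 5.3. They therefore converge in $L^2(\gamma)$. Since $e_N$ is a seminorm bounded by the $L^2(\gamma)$ norm, the estimates pass to the limit.

Finally, a decreasing summable sequence $b_j^2$ satisfies $jb_j^2\to0$. ∎

**Remark 5.6.** The proof applies to any learned denoiser that is regular, with $f$ as in Assumption 5.4(b). If $\sum b_j^2<\infty$, then (8) shows that $\zeta\mapsto F(B^2\zeta)$ is regular whenever $\|F_n\|_{\rm ml}\le A^n$. This is an analytic network preceded by a smoothing layer.

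The error in Theorem 5.5 is measured from the sampler's own mean. For the exact flow, that mean is $\mathbb E f(\mathbb E[X\mid X+\sigma Z])$, which equals $\mathbb Ef(X)$ when $f$ is linear. The next theorem removes the errors caused by discretization and by using the denoiser of the wrong law.

### 5.5 Importance sampling

Let $p_T$ be the density of $TX+Z$. It is a Gaussian mixture, and we assume that it can be evaluated.

Run (1) with the denoisers of a possibly different law $\hat\mu$, such as an empirical measure. Each step is a gradient map with Jacobian $\succeq I$, and hence a diffeomorphism. Following Chen and Yu (2026), use the weight
$$
W(z)=\frac{p_T(\zeta^K)\,\det\nabla_z\zeta^K}{\gamma(z)} .
$$

**Theorem 5.7 (Unbiased estimator).** Let $\sum b_j^2<\infty$, and let $\mu$ and $\hat\mu$ be any laws on $\mathcal E$. Let $\varphi$ be $A$-regular with $|\varphi|\le A$. On every grid, Algorithm 1 applied to $g=\varphi(\zeta^K)W$ is unbiased for $\int\varphi\,p_T$, and
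$$
e_N(g)\le C(b,T,A,\varepsilon)\,N^{-1+\varepsilon}.
$$

For example, Proposition 5.2(a) permits $\varphi(\zeta)=\mathbb E[h(X)\mid TX+Z=\zeta]$ with $h$ bounded and measurable. When this posterior expectation can be evaluated, the estimator is unbiased for $\int h\,d\mu$.

*Proof.* Unbiasedness follows from a change of variables. For the rate, we verify Assumption 4.1.

Write the $k$th denoiser as $Bm^k(B\zeta)$, so that $|m^k|\le1$. The matrix $\Gamma^k=\nabla m^k$ is $t_k$ times a posterior covariance of $\xi=B^{-1}X$. Thus $\Gamma^k\succeq0$ and $\operatorname{tr}\Gamma^k\le T$. Put
$$
S=\sum_kh_k\,m^k(w^k),\qquad \Psi(w)=\log\mathbb E_\mu e^{T\langle w,\xi\rangle-T^2|X|^2/2}.
$$
Since $\zeta^K=z+BS$, we obtain, as a function of $w=Bz$,
$$
\log W=\Psi(w^K)-\langle w,S\rangle-\tfrac12|BS|^2+\sum_k\log\det\big(I+h_kB\,\Gamma^k(w^k)B\big).
$$
We have $|S|\le T$ and $|\Psi(w)|\le T|w|+T^2/2$. The $k$th log-determinant lies in $[0,h_kT]$. Hence $|\log W|\le C(1+|w|)$.

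We next bound the majorant of each term. The gradient of $\Psi$ is $T$ times a posterior mean of $\xi$. By Proposition 5.2(a), the $n$th Taylor tensors of $m^k$, $\Gamma^k$ and $\Psi$ all have Hilbert–Schmidt norm at most $C^n$. For $r$ below a constant, (7) and (9) therefore give
$$
[S]_{\rm HS},\quad[\Psi\circ w^K]_{\rm HS},\quad[\Gamma^k\circ w^k]_{\rm HS}\ \le\ Cr .
$$
Expanding $\langle w+y,S(w+y)\rangle$ in $y$ bounds the majorant of $\langle w,S\rangle$ by
$$
|w|\,[S]_{\rm HS}+r\,(T+[S]_{\rm HS}).
$$
By (8), the term $\frac12|BS|^2$ has majorant at most $Cr$.

At $\Gamma\succeq0$, the $n$th derivative of $\Gamma\mapsto\log\det(I+h_kB\Gamma B)$ in directions $E_1,\dots,E_n$ is a signed sum of $(n-1)!$ traces. Each is the trace of a product of the matrices $(I+h_kB\Gamma B)^{-1}h_kBE_iB$, and is at most $h_k^n\|b\|_2^2\prod_i\|E_i\|_{\rm HS}$ in absolute value. By (8), the $k$th log-determinant has majorant at most $Ch_kr$. These bounds sum to at most $CTr$.

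Thus, for a fixed small $r$,
$$
|\log W|+[\log W]_{\rm HS}\le C(1+|w|).
$$
Submultiplicativity gives $W+[W]_{\rm HS}\le e^{C(1+|w|)}$. Multiplying by $\varphi(\zeta^K)$ and using Proposition 5.3 verifies Assumption 4.1 for $g$. Since $L=0$, Theorem 4.4(i) applies. ∎

## 6 Lower bounds

### 6.1 A bound for every Gaussian rule

**Theorem 6.1.** There is an absolute constant $C_0$ with the following property. Let $N\ge2$, let $n$ be the least even integer with $2^n\ge2N$, and let $d\ge J:=20n$. Suppose that
$$
n^{-1/2}\le a\le\min(1,Tb_J).
$$
Fix any $N$-point Gaussian rule, and any grid or the exact flow. Then there is a two-point law on $\mathcal E$ for which
$$
e_N(|\tau|^2)\ge T^{-2}N^{-1/2}\exp(-C_0\sqrt n/a).
$$

The proof first shows that the integrand is built from a positive mixture of Gaussian ridge functions. It then uses a positivity argument of the kind introduced by Delsarte, Goethals and Seidel (1977).

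Let $\omega$ be uniform on the unit sphere of $\mathbb R^J$. Let $P$ be the degree-$n$ Gegenbauer polynomial for this sphere, normalized by $P(1)=1$. Let $H_n$ be the dimension of the space of degree-$n$ spherical harmonics.

**Lemma 6.2.** For even $n\ge2$ and $J=20n$, the following hold.

(a) $P\ge-2^{-n}$ on $[-1,1]$.

(b) $H_nP(0)^2\ge1/(n+1)$.

(c) The ratio $\mathbb E[e^{-x\omega_1^2}P(\omega_1)]/P(0)$ is positive for $x>0$. For $x\ge n$, it is at least $(1-n/x)^{11n}/(2\sqrt x)$.

The proof is in Appendix A.

*Proof of Theorem 6.1.* Place $\omega$ in the first $J$ coordinates. Put $\rho=a/T$, and take $\mu=\frac12(\delta_{\rho\omega}+\delta_{-\rho\omega})$. This law is supported in $\mathcal E$, because $\rho\le b_J$.

We bound the average of $e_N^2$ over $\omega$ from below, uniformly over grids. The exact flow then follows by bounded convergence. Below, $c$ denotes positive absolute constants.

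**Step 1: a Gaussian mixture representation.** The denoiser is $D_t(\zeta)=\rho\omega\tanh(t\rho\langle\omega,\zeta\rangle)$. With $y_k=\langle\omega,\zeta^k\rangle$, we have
$$
y_{k+1}=y_k+h_k\rho\tanh(t_k\rho y_k),\qquad |\tau(z)|^2=\rho^2(1-\psi(y_0)),\qquad \psi(y_0)=\operatorname{sech}^2(ay_K).
$$
The function $\psi$ does not depend on $\omega$.

A *Bernstein function* is a nonnegative function on $[0,\infty)$ with completely monotone derivative. These functions are closed under sums and composition. If $\chi$ is Bernstein and $\chi(0)=0$, then $e^{-\chi}$ is the Laplace transform of a probability law on $[0,\infty)$ with mean $\chi'(0)$ (Schilling, Song and Vondraček 2012, Chapter 3).

With $\alpha_i=\pi^2(i-\frac12)^2$, the product formula for $\cosh$ gives
$$
\operatorname{sech}^2\sqrt x=\prod_{i\ge1}(1+x/\alpha_i)^{-2}=\mathbb Ee^{-x\Theta},\qquad \sqrt x\tanh\sqrt x=\sum_{i\ge1}\frac{2x}{x+\alpha_i}.
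$$
Here $\Theta$ is a sum of independent exponential variables, two of each rate $\alpha_i$, and $\mathbb E\Theta=1$. Thus $\tanh^2\sqrt x$ and $\sqrt x\tanh\sqrt x$ are both Bernstein.

Squaring the recursion shows that $y_{k+1}^2-y_k^2$ is a Bernstein function of $y_k^2$. By induction, $y_K^2=y_0^2+\chi(y_0^2)$, where $\chi$ is Bernstein, $\chi(0)=0$, and
$$
1+\chi'(0)=\prod_k(1+h_kt_k\rho^2)^2\le e^{a^2}\le e .
$$
Consequently there is a random variable $S$ such that
$$
\psi(y)=\mathbb Ee^{-Sy^2},\qquad S\ge a^2\Theta,\qquad \mathbb E[S\mid\Theta]\le e\,a^2\Theta .
$$

Let $\lambda\ge2$ and $v=\lambda/a^2\ge2$. Separate from $\Theta$ one exponential variable of rate $\alpha_1<3$. The remainder is at most $2$ with probability at least $1/2$, so $\Pr(v\le\Theta\le v+1)\ge ce^{-3v}$. Conditional Markov's inequality now gives
$$
\Pr(\lambda\le S\le9\lambda)\ge ce^{-3\lambda/a^2}. \tag{10}
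$$

**Step 2: projection onto one harmonic degree.** Write the first $J$ coordinates of $z_i$ as $r_i\hat z_i$, with $|\hat z_i|=1$. Set
$$
\varrho(r)=\mathbb E_\omega[\psi(r\omega_1)P(\omega_1)]/P(0).
$$
By Step 1 and Lemma 6.2(c), $\varrho(r)>0$ for $r>0$.

By the Funk–Hecke formula, the degree-$n$ component of $\omega\mapsto\psi(\langle\omega,z_i\rangle)$ is $H_nP(0)\varrho(r_i)P(\langle\omega,\hat z_i\rangle)$. The addition formula gives
$$
\mathbb E_\omega\, P(\langle\omega,x\rangle)P(\langle\omega,x'\rangle)=P(\langle x,x'\rangle)/H_n
$$
for unit vectors $x,x'$. Bessel's inequality therefore yields
$$
\begin{aligned}
\mathbb E_\omega\Big(\frac1N\sum_i\psi(\langle\omega,z_i\rangle)-\int\psi\,d\gamma\Big)^2
&\ge\frac{H_nP(0)^2}{N^2}\sum_{i,i'}\varrho(r_i)\varrho(r_{i'})P(\langle\hat z_i,\hat z_{i'}\rangle)\\
&\ge\frac1{2N(n+1)}\Big(\frac1N\sum_i\varrho(r_i)\Big)^2 .
\end{aligned}
$$
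The last step uses Cauchy–Schwarz on the diagonal, the bound $P\ge-1/(2N)$ off the diagonal, and Lemma 6.2(b).

Each $r_i^2$ has the $\chi^2_J$ law. Averaging over the rule and applying Jensen's inequality gives
$$
\mathbb E_\omega\,e_N(|\tau|^2)^2\ge\frac{\rho^4}{2N(n+1)}\big(\mathbb E\varrho(r_1)\big)^2. \tag{11}
$$

**Step 3: the size of the coefficient.** By Chebyshev's inequality, $J/2\le r_1^2\le2J$ with probability at least $1/2$. On this event and the event in (10), the number $x=Sr_1^2$ lies in $[10\lambda n,360\lambda n]$. Lemma 6.2(c) gives
$$
\mathbb E\varrho(r_1)\ge\frac{c}{\sqrt{\lambda n}}\exp\Big(-\frac{2n}{\lambda}-\frac{3\lambda}{a^2}\Big).
$$
Choose $\lambda=2a\sqrt n\ge2$. The exponent is then $-7\sqrt n/a$.

Substitute this into (11), with $\rho=a/T$. Since $n^{-1/2}\le a\le1$, the remaining constants and powers of $a$ and $n$ are absorbed into $\exp(-C_0\sqrt n/a)$. ∎

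### 6.2 The threshold

Call an exponent $\alpha$ *attainable* if there is a constant $C$ with the following property. For every $d$ and every $N=2^m$, some Gaussian rule satisfies $e_N(f\circ\tau)\le CN^{-\alpha}$ simultaneously for all laws and integrands in Assumption 5.4(a). Here $b$, $T$ and $A\ge2$ are fixed. The time discretization is prescribed arbitrarily for each $(d,N)$, and may be the exact flow.

**Theorem 6.3 (Threshold).** With exact scores and noise floor $1/T$, the following hold.

(i) If $L=0$, every exponent below $1$ is attainable.

(ii) If $0<L<\infty$, some exponent above $1/2$ is attainable. If also $LT\ge5$, none above $\frac12+8C_0/(LT)$ is attainable.

(iii) If $L=\infty$, the exponent $1/2$ is attainable, and no larger one is.

*Proof.* The positive claims in (i) and (ii) follow from Theorem 5.5. Independent points attain $1/2$, since $f$ has oscillation at most $2A$ on $\mathcal E$.

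For the negative claims, note that $|x|^2$ satisfies Assumption 5.4(a) with $A=2$. Let $L'\le L$ be finite, with $L'T\ge5$. Since $b$ is decreasing and $\sqrt{20}<5$, infinitely many even $n$ satisfy $\sqrt n\,b_{20n}\ge L'/5$.

For large such $n$, apply Theorem 6.1 with $N=2^{n-1}$ and $a=L'T/(5\sqrt n)$. The error is at least
$$
T^{-2}N^{-1/2}e^{-5C_0n/(L'T)}\ \ge\ T^{-2}N^{-1/2}(2N)^{-8C_0/(L'T)} .
$$
Take $L'=L$ in (ii), and let $L'\to\infty$ in (iii). ∎

**Remark 6.4.** The constant in Theorem 5.5 cannot be bounded by a polynomial in $T$ on any Sobolev ball with $s>q/2$. Indeed, take $T=1/b_{20n}$, which is of the order of a power of $\log N$. Theorem 6.1 with $a=1$ then gives error $N^{-1/2-o(1)}$.

### 6.3 Pixel coordinates

Smoothness helps only if the net is placed in suitable coordinates. In pixel coordinates, the normalized constant field is $\omega_d=d^{-1/2}(1,\dots,1)$.

**Proposition 6.5.** Fix $N$, $T$ and the grid, and let $\mu=\frac12(\delta_{\omega_d}+\delta_{-\omega_d})$. For each $d$, take a Gaussian rule whose columns $(z_{1j},\dots,z_{Nj})$, $j\le d$, are independent. Then
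$$
\liminf_{d\to\infty}e_N(|\tau|^2)^2\ge\operatorname{Var}(|\tau(Z)|^2)/N .
$$
The right side is the Monte Carlo variance, which does not depend on $d$.

Independently scrambled fixed nets satisfy the hypothesis. So do the blocked Sobol' points of Chen and Yu (2026).

*Proof.* As in Step 1 above, $|\tau(z)|^2=1-\psi(\langle\omega_d,z\rangle)$, where $\psi$ is even, bounded, continuous and independent of $d$. By Lyapunov's central limit theorem, every subsequential limit of $(\langle\omega_d,z_i\rangle)_{i\le N}$ is jointly Gaussian with standard marginals.

An even function has only even Hermite coefficients. Its values at two jointly Gaussian standard variables therefore have nonnegative covariance. All off-diagonal terms in the limiting variance are thus nonnegative. ∎

## 7 Conclusions

For exact scores, analytic integrands and a fixed noise floor, $\limsup\sqrt j\,b_j$ decides whether diffusion RQMC has a dimension-free advantage in rate over all data laws on an ellipsoid. On Sobolev balls, the exponent passes from $1/2$ to at least $1-\varepsilon$ at $s=q/2$, the threshold above which the fields are continuous. Above it, the number of steps does not enter the constant, and importance weights preserve the rate.

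Several questions remain. Our constants grow rapidly as the noise floor decreases, and Remark 6.4 shows only that polynomial growth is impossible. The upper bounds use randomly generated nets, so the threshold for a fixed Sobol' sequence may be higher. The lower bounds do not cover rules adapted to the individual data law.

## Appendix A. Proof of Lemma 6.2

We use standard formulas for Gegenbauer polynomials (Atkinson and Han 2012, Chapter 2). Let $\vartheta$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{J-1}$. Laplace's formula and the moments of the sphere give
$$
P(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\vartheta\big)^n,\qquad |P(0)|=\mathbb E\vartheta^n=\prod_{i=0}^{n/2-1}\frac{2i+1}{J-1+2i}\le\Big(\frac nJ\Big)^{n/2}.
$$

**(a)** The zeros of $P$ are the eigenvalues of a Jacobi matrix with zero diagonal. Its squared off-diagonal entries are
$$
\frac{j(j+J-3)}{(2j+J-2)(2j+J-4)}\le\frac nJ\qquad(1\le j<n).
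$$
All zeros therefore satisfy $t^2\le4n/J$. Since $n$ is even, $P$ is positive outside that range. Inside it, Minkowski's inequality gives
$$
|P(t)|\le\mathbb E(t^2+\vartheta^2)^{n/2}\le(5n/J)^{n/2}=2^{-n}.
$$

**(b)** We have
$$
H_n\ge\binom{n+J-2}{n}\ge\frac1{n!}\prod_{i=0}^{n/2-1}(J-1+2i)^2 .
$$
Hence $H_nP(0)^2\ge((n-1)!!)^2/n!=2^{-n}\binom n{n/2}\ge1/(n+1)$.

**(c)** By Rodrigues' formula, $\mathbb E[\phi(\omega_1)P(\omega_1)]$ is a constant multiple of
$$
\int_{-1}^1\phi^{(n)}(t)(1-t^2)^{n+(J-3)/2}\,dt .
$$
Take $\phi(t)=e^{-xt^2}$ and integrate its power series term by term. The result is a constant multiple of
$$
x^{n/2}\,{}_1F_1\Big(\frac{n+1}2;\ n+\frac J2;\ -x\Big).
$$
Euler's integral for ${}_1F_1$ then gives
$$
\mathbb E[e^{-x\omega_1^2}P(\omega_1)]=\frac{C_*}{\sqrt x}\,\mathbb E(1-Y/x)_+^{(J+n-3)/2},
$$
where $Y$ has the Gamma law with shape $(n+1)/2$ and scale one.

Letting $x\to\infty$ identifies $C_*=\sqrt\pi\,\nu_JP(0)$, where $\nu_J$ is the density of $\omega_1$ at zero. This is the maximum of a probability density on $[-1,1]$, so $\nu_J\ge1/2$. Positivity follows.

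For $x\ge n$, apply Jensen's inequality, using $\mathbb EY\le n$ and $1\le(J+n-3)/2\le11n$. This gives the stated lower bound. ∎
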